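# Sharp Hölder error bounds for convex inclusions at a dense set of parameters

Claude

*Autonomous unpublished manuscript*

**Abstract** He (J. Glob. Optim. 39, 419–426, 2007) showed that a condition on the barrier cone gives the convex inclusion $Ax-b\in K\subset\mathbb R^m$ a global error bound, uniformly in the feasible parameters $b$. We ask how much of this survives when $\mathbb R^m$ is replaced by a Banach space $Y$ and there are $d$ real unknowns. If the range of $A$ and the recession cone of $K$ together span $Y$, then a dense set of feasible parameters has a Hölder error bound on bounded sets. Its order is $2/(d+1)$ in general, and $2p/(2p+d-1)$ if $Y^*$ has cotype $p/(p-1)$. For $d\ge2$ the resulting order is optimal in every infinite dimensional $L^r$ or $C(T)$ space; in Hilbert space it equals $4/(d+3)$. The examples satisfy He's condition, and none of their feasible parameters has a higher order. For $d\ge2$, the strongest form of He's condition guarantees by itself a Hölder bound for some parameter exactly when $Y$ has no infinite dimensional separable quotient. An application to convex multifunctions is given.

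**Keywords** Hölder error bound · Convex inclusion · Cotype · Convex multifunction

## 1 Introduction

Error bounds that hold for many right-hand sides at once go back to Hoffman [8]. We study them for the convex inclusion

$$Ax-b\in K, \tag{1}$$

where $A$ is a linear mapping from $\mathbb R^d$ to a real Banach space $Y$, and $K\subset Y$ is nonempty, closed and convex. Let $S_b$ be the solution set, let $D:=A(\mathbb R^d)-K$ be the set of feasible parameters, and put $\operatorname{res}_b(x):=\operatorname{dist}(Ax-b,K)$. We say that $b\in D$ has *order* $\alpha>0$ if for every bounded set $V\subset\mathbb R^d$ there is $\tau>0$ such that

$$\operatorname{dist}(x,S_b)\le\tau\,\operatorname{res}_b(x)^\alpha\qquad\text{for all }x\in V. \tag{2}$$

For finite dimensional $Y$, Burke and Tseng [4] obtained (2) with $\alpha=1$, $V=\mathbb R^d$ and $\tau$ independent of $b$, assuming that $A(\mathbb R^d)+K_\infty=Y$. Here $K_\infty$ is the recession cone of $K$. He [7, Theorem 3.2] obtained this for all $b\in D$ under the weaker condition

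$$\ker(A^*)\cap\overline{\operatorname{barr}(K)}=\ker(A^*)\cap(K-K)^\perp .$$

Both papers allow the unknown to lie in a normed space, but factoring out $\ker(A)$ leaves finitely many unknowns. The strongest form of He's condition in a Banach space is

$$\ker(A^*)\cap\operatorname{cl}^*\operatorname{barr}(K)=\{0\}. \tag{3}$$

For infinite dimensional $Y$, Robinson's theorem [13] gives order one at interior points of $D$, and Refs. [11,16] characterize Lipschitz error bounds at a given parameter. However, $D$ often has no interior, as happens for almost everywhere inequalities in $L^p[0,1]$, $p<\infty$. The closest result we know that needs no interior point is the Brøndsted–Rockafellar theorem [2]. It gives order one at a dense set of parameters when $d=1$ and the solution sets are half-lines.

In this paper we treat every $d$ under the condition

$$A(\mathbb R^d)+K_\infty-K_\infty=Y, \tag{4}$$

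which is weaker than that of Ref. [4]. Put

$$\alpha(p,d):=\frac{2p}{2p+d-1}.$$

We prove that under (4) the parameters of order $\alpha(p,d)$ are dense in $D$. One can take $p=1$ in every Banach space, and $p=q/(q-1)$ if $Y^*$ has cotype $q<\infty$; see Corollary 3.1. For $d\ge2$, we construct in each infinite dimensional $L^r$ or $C(T)$ space an inclusion satisfying both (3) and (4) in which no feasible parameter does better; see Corollary 4.1. Neither the restriction to a dense set of parameters nor the restriction to bounded sets can be removed. Theorem 4.2 identifies the spaces in which (4) can be replaced by (3), and Section 5 applies the results to convex multifunctions.

## 2 Preliminaries

The Euclidean norm is written $|\cdot|$, closed unit balls are written $\mathbb B$, and $\operatorname{cl}^*$ is the weak* closure. We put

$$K_\infty:=\{k: k+K\subset K\},\qquad \operatorname{barr}(K):=\{u\in Y^*:\sup\nolimits_K u<\infty\},\qquad E:=K_\infty-K_\infty .$$

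The polar cone of $K_\infty$ is $\operatorname{cl}^*\operatorname{barr}(K)$. Hence (3) holds if and only if $A(\mathbb R^d)+K_\infty$ is dense in $Y$.

On $E$ we also use the norm

$$\|y\|_E:=\inf\{\|k_1\|+\|k_2\|: y=k_1-k_2,\ k_1,k_2\in K_\infty\}\ge\|y\|.$$

Since $K_\infty$ is a closed convex cone, absolutely convergent series converge in this norm, so it is complete.

Let $1\le p<\infty$. We say that $K_\infty$ has an *upper $p$-estimate* if there is $M>0$ with the following property: for every finite family $y_1,\dots,y_N\in E$ there is $k\in E$ such that

$$k-y_i\in K_\infty\ \text{ for all } i,\qquad \|k\|\le M\Big(\sum_i\|y_i\|^p\Big)^{1/p}. \tag{5}$$

The nonnegative cone of $L^p$ has this property, with $k=\max_i|y_i|$.

A Banach space has *cotype* $q\in[2,\infty)$ if there is $c>0$ such that $(\sum\|u_i\|^q)^{1/q}\le c\,\mathbb E\|\sum\pm u_i\|$ for all finite families, the signs being independent and uniform. For $1\le s<\infty$, every $L^s$ space has cotype $\max\{s,2\}$; see [10, Section 1.e]. The letter $T$ denotes a compact Hausdorff space.

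## 3 Hölder error bound for convex inclusions

**Lemma 3.1** *Suppose that (4) holds. Then $E$ is closed and complemented in $Y$, and there is $\kappa>0$ such that every $y\in Y$ can be written as*

$$y=Ah+k_1-k_2,\qquad k_1,k_2\in K_\infty,\qquad |h|+\|k_1\|+\|k_2\|\le\kappa\|y\|,$$

*with $h=0$ if $y\in E$.*

*Proof* Choose a subspace $X_1\subset\mathbb R^d$ that $A$ maps bijectively onto an algebraic complement of $E$. Then $(h,e)\mapsto Ah+e$ is a continuous linear bijection from the Banach space $X_1\times(E,\|\cdot\|_E)$ onto $Y$. By the open mapping theorem it is an isomorphism, and the assertions follow. □

For Banach lattices, the relation between cotype and upper estimates is classical [10, Section 1.f]. The same reasoning applies to cones.

**Proposition 3.1** *Suppose that (4) holds. Then $K_\infty$ has an upper $1$-estimate. If $Y^*$ has cotype $q<\infty$ and $1/p+1/q=1$, then $K_\infty$ has an upper $p$-estimate.*

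*Proof* For the first assertion, write $y_i=k_i'-k_i''$ as in Lemma 3.1 and take $k=\sum k_i'$. This gives (5) with $p=1$ and $M=\kappa$.

For the second, $E^*$ has cotype $q$, say with constant $c$, because $E$ is complemented. Let $u_1,\dots,u_N\in E^*$ be nonnegative on $K_\infty$. For $y=k_1-k_2\in E$ decomposed as in Lemma 3.1, and for any signs,

$$\Big|\sum_i\pm u_i(y)\Big|\le\sum_i u_i(k_1+k_2)\le\kappa\Big\|\sum_i u_i\Big\|\,\|y\|.$$

Therefore $(\sum\|u_i\|^q)^{1/q}\le c\kappa\|\sum u_i\|$. Consider the convex set

$$W:=\{(k-k_1,\dots,k-k_N): k\in E,\ \|k\|\le c\kappa,\ k_i\in K_\infty\}\subset\ell_p^N(E).$$

Its support function at $(u_i)$ is $c\kappa\|\sum u_i\|$ if every $u_i$ is nonnegative on $K_\infty$, and is $+\infty$ otherwise. It thus dominates the dual norm, so $\overline W$ contains the unit ball.

If $\sum\|y_i\|^p=1$, we can therefore write $y_i=k-k_i+e_i$ with $\|k\|\le c\kappa$, $k_i\in K_\infty$, $e_i\in E$ and $\sum\|e_i\|\le c$. By the first assertion there is $k'$ with $\|k'\|\le c\kappa$ and $k'-e_i\in K_\infty$ for all $i$. Then $k+k'$ satisfies (5) with $M=2c\kappa$. The general case follows by scaling. □

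The first half of the next proof is a parametric form of the Borwein–Preiss iteration [1], an idea due to Georgiev [6], who also applied it to equilibrium problems. The second half is Browder's partition of unity argument [3].

**Lemma 3.2** *Let $H\subset Y$ be closed and convex, let $b_0\in H$ and let $\varepsilon>0$. Let $(f_\xi)_{\xi\in\Sigma}$ be a family of lower semicontinuous convex functions from $H$ to $[0,1]$ that is totally bounded in the supremum norm. Let $(U_\xi)_{\xi\in\Sigma}$ be relatively open subsets of $H$ covering $H\cap(b_0+\varepsilon\mathbb B)$. Then there are indices $\xi_1,\dots,\xi_N$, a point $b\in\bigcap_i U_{\xi_i}$ and a convex combination $g$ of $f_{\xi_1},\dots,f_{\xi_N}$ such that*

$$g(b')\ge g(b)-\frac5\varepsilon\|b'-b\|\qquad\text{for all }b'\in H. \tag{6}$$

*Proof* The closed convex hull $\mathcal Q$ of the family is compact in the supremum norm. It consists of lower semicontinuous convex functions with values in $[0,1]$. Put $\lambda_j:=(5/\varepsilon)2^{-j-1}$. We construct continuous maps $\beta_n:\mathcal Q\to H$, $n\ge0$, such that $\beta_n(g)$ minimizes

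$$G_n(g,b):=g(b)+\sum_{0\le j<n}\lambda_j\|b-\beta_j(g)\|$$

over $b\in H$ to within $4^{-n}$.

Take $\beta_0\equiv b_0$, and suppose that $\beta_0,\dots,\beta_{n-1}$ are given. Then $G_n(g',\cdot)-G_n(g,\cdot)\to0$ uniformly on $H$ as $g'\to g$. A point that minimizes $G_n(g,\cdot)$ to within $4^{-n}/2$ therefore minimizes $G_n(g',\cdot)$ to within $4^{-n}$ for all $g'$ near $g$. Combine finitely many such points by a partition of unity on $\mathcal Q$. By convexity of $G_n(g,\cdot)$, this gives $\beta_n$.

Suppressing $g$, we have $G_{n+1}(\beta_n)=G_n(\beta_n)$, and hence

$$G_n(\beta_{n+1})+\lambda_n\|\beta_{n+1}-\beta_n\|=G_{n+1}(\beta_{n+1})\le G_n(\beta_n)+4^{-n-1}\le G_n(\beta_{n+1})+\tfrac54\,4^{-n}.$$

Thus $\|\beta_{n+1}-\beta_n\|\le\varepsilon2^{-n-1}$, and $\beta_n$ converges uniformly to a continuous map $\beta:\mathcal Q\to H\cap(b_0+\varepsilon\mathbb B)$. Since $\sum\lambda_j=5/\varepsilon$, approximate minimality gives

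$$g(\beta_n(g))\le g(b')+\frac5\varepsilon\|b'-\beta_n(g)\|+4^{-n}\qquad(b'\in H).$$

By lower semicontinuity, (6) holds with $b=\beta(g)$ for every $g\in\mathcal Q$.

Finitely many of the open sets $\beta^{-1}(U_{\xi})$, with indices $\xi_i$, cover $\mathcal Q$. Let $(\varphi_i)$ be a subordinate partition of unity. By Brouwer's theorem, the map $g\mapsto\sum\varphi_i(g)f_{\xi_i}$ has a fixed point $g$ in the convex hull of the $f_{\xi_i}$. Take $b=\beta(g)$ and discard the indices with $\varphi_i(g)=0$. □

**Theorem 3.1** *Suppose that (4) holds and that $K_\infty$ has an upper $p$-estimate, where $1\le p<\infty$. Then the parameters of order $\alpha(p,d)$ are dense in $D$.*

*Proof* Put $\sigma:=(d-1)/(2p)$, so that $\alpha:=\alpha(p,d)=1/(1+\sigma)$. Fix $b_0\in D$ and $\varepsilon>0$. Adding an element of $A(\mathbb R^d)$ to a parameter only translates the unknown, so we may assume that $0\in S_{b_0}$. Put

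$$H:=(-K)\cap(b_0+E).$$

This set is closed and convex, $H-K_\infty\subset H$, and $0\in S_b$ for all $b\in H$.

For each integer $m\ge1$ let $\Sigma_m:=\{\xi\in\mathbb R^d:|\xi|=2m\}$. For $\xi\in\Sigma_m$ and $b\in H$ define

$$\rho_\xi(b):=\operatorname{dist}(\xi,S_b\cap m\mathbb B),\qquad f_\xi:=\frac{\rho_\xi}{2m^2}.$$

The function $\rho_\xi$ is convex, and it is lower semicontinuous because $m\mathbb B$ is compact. Since $S_b\subset S_{b-k}$ for $k\in K_\infty$,

$$\rho_\xi(b-k)\le\rho_\xi(b)\qquad(b\in H,\ k\in K_\infty). \tag{7}$$

Moreover, $\rho_\xi(b)$ is $1$-Lipschitz in $\xi\in\Sigma_m$, and $0\le f_\xi\le1/m$. Hence the family $(f_\xi)$, indexed by $\bigcup_m\Sigma_m$, is totally bounded.

Comparing surface areas, or counting points if $d=1$, gives a constant $a_m$ such that

$$\sum_j\delta_j^{(d-1)/2}\le a_m \tag{8}$$

whenever $0<\delta_j\le1/4$ and closed balls of radii $\sqrt{\delta_j}/2$, centered on $\Sigma_m$, are pairwise disjoint. With $M$ as in (5), choose $c_m>0$ so that

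$$M\Big(\sum_m a_m(2m^2c_m)^p\Big)^{1/p}\le\frac{\varepsilon}{10}. \tag{9}$$

For $\xi\in\Sigma_m$, let $U_\xi$ be the set of $b\in H$ for which there are $\delta\in(0,1/4]$ and $b'\in H$ with

$$\|b'-b\|<c_m\delta^{1+\sigma},\qquad \min_{\zeta\in\Sigma_m,\ |\zeta-\xi|\le\sqrt\delta}\big(\rho_\zeta(b)-\rho_\zeta(b')\big)>\delta. \tag{10}$$

For fixed $\delta$ and $b'$, the difference in (10) is jointly lower semicontinuous in $(\zeta,b)$, and $\zeta$ ranges over a compact set. Therefore $U_\xi$ is open in $H$.

*Step 1. Some $b\in H\cap(b_0+\varepsilon\mathbb B)$ lies in no $U_\xi$.*

Suppose otherwise, and take $b,\xi_1,\dots,\xi_N$ and $g$ from Lemma 3.2. Let $\xi_i\in\Sigma_{m_i}$, and let $(\delta_i,b_i)$ satisfy (10) for $\xi_i$.

Go through the indices in order of decreasing $\delta_i$. Keep $i$ if the closed ball of radius $\sqrt{\delta_i}/2$ about $\xi_i$ misses the balls already kept on the same sphere. Let $J$ be the set of kept indices. Then (8) applies to those on each sphere. Also, for every $i$ there is $j\in J$ with

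$$m_j=m_i,\qquad|\xi_i-\xi_j|\le\sqrt{\delta_j}. \tag{11}$$

Choose $\eta>0$ so small that $t_j:=2m_j^2\eta/\delta_j\le1$ for all $j\in J$, and put $y_j:=t_j(b-b_j)\in E$. By (10),

$$\|y_j\|^p\le\eta^p(2m_j^2c_{m_j})^p\,\delta_j^{(d-1)/2}.$$

By (5), (8) and (9), there is $k$ with $\|k\|\le\eta\varepsilon/10$ and $k-y_j\in K_\infty$ for all $j\in J$.

Now $b-y_j=(1-t_j)b+t_jb_j\in H$, and $b-k=(b-y_j)-(k-y_j)\in H$. Given $i$, choose $j$ as in (11). Then (7), convexity and (10) give

$$\rho_{\xi_i}(b-k)\le\rho_{\xi_i}(b-y_j)\le\rho_{\xi_i}(b)-t_j\delta_j=\rho_{\xi_i}(b)-2m_i^2\eta .$$

Hence $g(b-k)\le g(b)-\eta$. But (6) gives $g(b-k)\ge g(b)-\eta/2$, a contradiction.

From now on, fix $b$ as in Step 1.

*Step 2. If $b'\in H$ and $z\in S_{b'}\cap m\mathbb B$, then*

$$\operatorname{dist}(z,S_b)\le4m\big(\|b'-b\|/c_m\big)^\alpha. \tag{12}$$

Let $\bar z$ be the projection of $z$ onto $S_b\cap m\mathbb B$, and put $\Delta:=|z-\bar z|\le m$. We may assume that $\Delta>0$. Put $\nu:=(z-\bar z)/\Delta$ and $\delta:=\Delta/(4m)\le1/4$. The ray from $z$ in direction $\nu$ meets $\Sigma_m$ at a point $\xi$ with $|\xi-z|\ge m\ge1$.

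Let $\zeta\in\Sigma_m$ satisfy $|\zeta-\xi|\le\sqrt\delta$. Then $s:=\langle\nu,\zeta-z\rangle\ge1/2$, and the component of $\zeta-z$ orthogonal to $\nu$ has length at most $\sqrt\delta$. Since $\nu$ is an outer normal to $S_b\cap m\mathbb B$ at $\bar z$,

$$\rho_\zeta(b)\ge\langle\nu,\zeta-\bar z\rangle=s+\Delta,\qquad \rho_\zeta(b')\le|\zeta-z|\le\sqrt{s^2+\delta}\le s+\delta .$$

As $\Delta-\delta>\delta$, the second inequality in (10) holds. Because $b\notin U_\xi$, the first one fails. Thus $\|b'-b\|\ge c_m\delta^{1+\sigma}$, which gives (12).

*Step 3. The parameter $b$ has order $\alpha$.*

Let $V$ be bounded and let $x\in V\setminus S_b$. Choose $y$ with $Ax-b+y\in K$ and $\|y\|\le2\operatorname{res}_b(x)$, and write $y=Ah+k_1-k_2$ as in Lemma 3.1. Then $b':=b-k_1\in H$ and $z:=x+h\in S_{b'}$. Since $\operatorname{res}_b$ is bounded on $V$, we have $|z|\le m$ for some $m$ independent of $x$. By (12),

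$$\operatorname{dist}(x,S_b)\le2\kappa\operatorname{res}_b(x)+4m\big(2\kappa\operatorname{res}_b(x)/c_m\big)^\alpha .$$

This implies (2), because $\alpha\le1$ and $\operatorname{res}_b$ is bounded on $V$. □

*Remark 3.1* Measuring the deviation between convex sets by the size of a cap is in the spirit of Vitale's comparison of the Hausdorff and $L^p$ metrics [15]. We use distance functions in place of support functions because they give caps of radius $\sqrt\delta$.

Proposition 3.1 and Theorem 3.1 give a result in which the order depends only on $d$ and $Y$.

**Corollary 3.1** *Suppose that (4) holds. Then the parameters of order $2/(d+1)$ are dense in $D$. If $Y^*$ has cotype $q<\infty$ and $1/p+1/q=1$, then the parameters of order $\alpha(p,d)$ are dense in $D$.*

## 4 Sharpness of the error bound

Let $d\ge2$, $n:=d-1$ and $\Omega:=[0,1)^n$. For $x=(s,v)\in\mathbb R\times\mathbb R^n$, define $\ell_x(t):=s+\langle v,t\rangle$ on $\Omega$.

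**Lemma 4.1** *Let $\phi\in L^1(\Omega)$, and suppose that $S:=\{x:\ell_x\ge\phi\text{ a.e.}\}$ is nonempty. Then $S$ has boundary points. For every neighborhood $V$ of a boundary point there are $t_0\in\mathbb R^n$, $c>0$ and, for all small $\delta>0$, points $x_\delta\in V$ such that*

$$\operatorname{dist}(x_\delta,S)\ge\frac{\delta}{\sqrt d},\qquad \ell_{x_\delta}-\phi\ge-\delta\,\mathbf 1_{\{|t-t_0|<c\sqrt\delta\}}\quad\text{a.e.} \tag{13}$$

*Proof* The function $\psi(v):=\operatorname{ess\,sup}_t(\phi(t)-\langle v,t\rangle)$ is finite and $\sqrt n$-Lipschitz, and $S=\{(s,v):s\ge\psi(v)\}$. The boundary points of $S$ are thus the points $(\psi(v_0),v_0)$.

Let $V$ be a neighborhood of such a point. For $\Lambda>0$, the function $\psi(v)-\Lambda|v-v_0|^2$ attains its maximum at some $\bar v$, and $|\bar v-v_0|\le\sqrt n/\Lambda$. Take $\Lambda$ so large that $\bar x:=(\psi(\bar v),\bar v)$ is interior to $V$. With $t_0:=2\Lambda(v_0-\bar v)$, maximality gives

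$$\psi(\bar v+h)\le\psi(\bar v)-\langle t_0,h\rangle+\Lambda|h|^2\qquad(h\in\mathbb R^n).$$

For $t$ outside a single null set we have, first for rational $h$ and then by continuity for all $h$,

$$\phi(t)\le\psi(\bar v+h)+\langle\bar v+h,t\rangle\le\ell_{\bar x}(t)+\langle t-t_0,h\rangle+\Lambda|h|^2 .$$

The choice $h=(t_0-t)/(2\Lambda)$ gives $\ell_{\bar x}(t)-\phi(t)\ge|t-t_0|^2/(4\Lambda)$.

Put $x_\delta:=\bar x-(\delta,0)$ and $c:=2\sqrt\Lambda$. The second inequality in (13) follows. The first holds because $\psi(v)-s$ is $\sqrt d$-Lipschitz, is nonpositive on $S$, and equals $\delta$ at $x_\delta$. □

*Example 4.1* Let $1\le p<\infty$, let $Y=L^p(\Omega)$, let $K$ be the nonnegative cone, and let $Ax=\ell_x$. The hypotheses of Theorem 3.1 hold. So does (3), since $A(\mathbb R^d)+K$ contains $L^\infty(\Omega)$. For every $b\in D$, Lemma 4.1 gives

$$\operatorname{dist}(x_\delta,S_b)\ge\delta/\sqrt d,\qquad\operatorname{res}_b(x_\delta)=O\big(\delta^{1+n/(2p)}\big)=O\big(\delta^{1/\alpha(p,d)}\big).$$

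Theorem 3.1 is therefore sharp for every $p$ and every $d\ge2$.

The next result transfers this obstruction to spaces that need not have $L^p$ as a quotient.

**Theorem 4.1** *Let $d\ge2$ and $1\le p<\infty$. Suppose that a quotient of $Y$ has a normalized unconditional basis $(e_i)$ and that, for some $C>0$ and arbitrarily large finite index sets $F$,*

$$\Big(\sum_{i\in F}|z_i|^p\Big)^{1/p}\le C\|z\|\qquad\text{for all }z=\sum_i z_ie_i . \tag{14}$$

*Then there are $A:\mathbb R^d\to Y$ and a closed convex cone $K$, satisfying (3) and $K-K=Y$, with the following property. For every $b\in D$ and every $\alpha>\alpha(p,d)$, inequality (2) fails, for all $\tau$, on every neighborhood of every boundary point of $S_b$. In particular, no $b\in D$ has order $\alpha$.*

*Proof* Set aside $d$ basis vectors and let $Z$ be the closed span of the others. This gives a continuous linear surjection $\pi:Y\to\mathbb R^d\times Z$. Let $\mathcal P_j$ be the partition of $\Omega$ into half-open dyadic cubes of side $2^{-j}$.

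Inequality (14) passes to subsets of $F$. We can therefore assign distinct basis vectors $e_P\in Z$ to the cubes $P\in\bigcup_{j\ge1}\mathcal P_j$ so that (14) holds for each $\mathcal P_j$. Define

$$Rz:=\sum_{j\ge1}j^{-2}\,2^{jn/p}\sum_{P\in\mathcal P_j}z_P\mathbf 1_P .$$

The $j$th term has $L^p$ norm at most $Cj^{-2}\|z\|$, so $R:Z\to L^p(\Omega)$ is continuous. Put

$$G:=\{(x,z):\ell_x+Rz\ge0\text{ a.e.}\},\qquad K:=\pi^{-1}(G),$$

and choose a linear $A$ with $\pi Ax=(x,0)$.

The cone $G$ contains all vectors with nonnegative coordinates. By unconditionality, $G-G=\mathbb R^d\times Z$, and so $K-K=Y$. If $z$ has finite support, then $Rz$ is bounded, and $(x,z)\in(\mathbb R^d\times\{0\})+G$ for all $x$. This sum is therefore dense. Since $\pi$ is open, its preimage $A(\mathbb R^d)+K$ is dense, which is (3).

Let $b\in D$ and $\pi b=(a,z)$. Then $S_b$ is the set $S$ of Lemma 4.1 with $\phi=\ell_a+Rz$. Apply that lemma to a given neighborhood, and for large $j$ choose $\delta$ so that $c\sqrt\delta=2^{-j}$. The ball in (13) meets at most $3^n$ cubes of $\mathcal P_j$. Summing over these cubes, put

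$$w:=\delta j^2\,2^{-jn/p}\sum_Pe_P .$$

Then $Rw=\delta\sum_P\mathbf 1_P$, so $\pi(Ax_\delta-b)+(0,w)\in G$ by (13). By the open mapping theorem,

$$\operatorname{res}_b(x_\delta)=O(\|w\|)=O\big(\delta^{1/\alpha(p,d)}\log^2(1/\delta)\big).$$

Since $\operatorname{dist}(x_\delta,S_b)\ge\delta/\sqrt d$, letting $j\to\infty$ excludes every $\alpha>\alpha(p,d)$. □

**Corollary 4.1** *Let $d\ge2$ and let $Y$ be infinite dimensional. Suppose that either $Y=L^r(\mu)$ with $1\le r\le\infty$ and $p:=\min\{r,2\}$, or $Y=C(T)$ and $p:=2$.*

(i) *For every inclusion (1) satisfying (4), the parameters of order $\alpha(p,d)$ are dense in $D$.*

(ii) *There is an inclusion (1) satisfying (3) and (4) in which no feasible parameter has a higher order.*

*In particular, the optimal order in an infinite dimensional Hilbert space is $4/(d+3)$.*

*Proof* The space $L^\infty(\mu)$ is a $C(T)$ space, and $C(T)^*$ is an $L^1$ space. Hence (i) follows from Corollary 3.1 and the cotypes recalled in Section 2.

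For (ii), we check the hypothesis of Theorem 4.1. If $r<\infty$, then $\ell_r$ is complemented in $L^r(\mu)$, and this settles the case $r\le2$. The space $C(T)$ has a quotient isomorphic to $c_0$ or $\ell_2$; see [5, Corollary 21]. It remains to treat $\ell_r$ with $2<r<\infty$, and $c_0$.

For $2\le r\le\infty$, consider the map from $L^r(\{-1,1\}^N)$ to $\ell_2^N$ that sends a function to its $N$ Rademacher coefficients. It has norm at most one. By Khintchine's inequality, its adjoint is bounded below uniformly in $N$. Taking direct sums shows that $(\bigoplus_N\ell_2^N)_{\ell_r}$ is a quotient of $\ell_r$ and that $(\bigoplus_N\ell_2^N)_{c_0}$ is a quotient of $c_0$. The natural bases of these sums are unconditional and satisfy (14) with $p=2$. □

The other two restrictions in Corollary 3.1 are also needed. In both of the following examples, $Y$ is a Hilbert space, $K$ is its nonnegative cone, and (3) and (4) hold.

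*Example 4.2* A feasible parameter may have no order at all. Take one unknown, $Y=L^2(0,1/2)$, $Ax\equiv x$ and $b(t)=1/\log t$. Then $S_b=[0,\infty)$, while $\operatorname{res}_b(-\delta)\le\delta e^{-1/(2\delta)}$.

*Example 4.3* A global bound may fail for every feasible parameter. Take $Y=\ell_2$ and $(Ax)_i=4^{-i}x_1+16^{-i}x_2$. Let $b\in D$, $\bar x\in S_b$ and $v_N:=(-4^N,16^N/2)$. The coordinate $(Av_N)_i$ is nonnegative for $i<N$, equals $-1/2$ for $i=N$, and is at least $-4^{N-i}$ for $i>N$. Hence $\operatorname{res}_b(\bar x+v_N)\le1$. However, the $N$th constraint is violated by $1/2-o(1)$ and its coefficients tend to zero. Therefore $\operatorname{dist}(\bar x+v_N,S_b)\to\infty$.

We finally ask whether (3) can replace (4). We use two results, both recalled in Ref. [5]. By Saxon and Wilansky [14], a Banach space has an infinite dimensional separable quotient if and only if it has a dense subspace that is not barrelled. By Johnson and Rosenthal [9, Theorem IV.1], every infinite dimensional separable Banach space has an infinite dimensional quotient with a Schauder basis.

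**Theorem 4.2** *For a Banach space $Y$ and $d\ge2$, the following are equivalent.*

(i) *$Y$ has no infinite dimensional separable quotient.*

(ii) *For every inclusion (1) satisfying (3), the parameters of order $2/(d+1)$ are dense in $D$.*

(iii) *Every inclusion (1) satisfying (3) has a feasible parameter of some positive order.*

*Proof* Assume (i) and (3). The operator $(h,e)\mapsto Ah+e$ on the Banach space $\mathbb R^d\times(E,\|\cdot\|_E)$ has dense range, and this range is barrelled by [14]. The closure of the image of the unit ball therefore contains a ball about zero in the range and hence, by density, in $Y$. The successive approximation step of the open mapping theorem shows that the operator is onto. Thus (4) holds, and Corollary 3.1 gives (ii). Clearly (ii) implies (iii).

Suppose that (i) fails. By [9] there is a continuous linear surjection $\pi:Y\to\mathbb R^d\times Z$, where $Z$ has a normalized Schauder basis $(e_i)_{i\ge1}$. Define lower semicontinuous convex functions on $Z$ by

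$$f_\pm(z):=\sum_i\big|2^{i^2}z_i\mp2^{-i}\big|\in[0,\infty].$$

Put $G:=\{(x,z):x_1\ge f_+(z),\ x_2\ge f_-(z)\}$ and $K:=\pi^{-1}(G)$, and choose $A$ with $\pi Ax=(x,0)$. The cone $G_\infty$ contains every $(x,z)$ with $x_1,x_2\ge\sum_i2^{i^2}|z_i|$. Considering finitely supported $z$, we obtain (3) as in Theorem 4.1.

Let $b\in D$ and $\pi b=-(a,z)$. Then $f_\pm(z)<\infty$. Put $\bar x:=(f_+(z),f_-(z),0,\dots,0)-a$. Let $s_i:=1$ if $z_i\le0$, and $s_i:=-1$ otherwise.

Add $s_i2^{-i-i^2}e_i$ to $z$. This lowers $f_+$ by $2^{-i}$ if $s_i=1$, and lowers $f_-$ by $2^{-i}$ if $s_i=-1$. It raises the other function by at most $2^{-i}$. Hence the points $x^i:=\bar x+s_i2^{-i}(-1,1,0,\dots,0)$ satisfy

$$\operatorname{dist}(x^i,S_b)=2^{-i},\qquad\operatorname{res}_b(x^i)=O\big(2^{-i^2}\big).$$

Thus no feasible parameter has a positive order, and (iii) fails. □

*Remark 4.1* By Theorem 4.2, the assertion that (iii) holds only in finite dimensions is equivalent to a positive answer to the separable quotient problem. The preprint [12] shows that this problem is independent of ZFC, relative to the consistency of a measurable cardinal. None of our proofs uses that result.

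*Remark 4.2* We do not know whether the cotype of $Y^*$ determines the optimal order under (4) in every infinite dimensional Banach space. The proof of Theorem 4.1 uses unconditionality to ensure that $K-K=Y$.

## 5 Applications to convex multifunctions

Let $Z$ be a Banach space, and let $\Gamma:Z\rightrightarrows\mathbb R^d$ have a nonempty closed convex graph $\operatorname{Gr}(\Gamma)$. Write $\Gamma_\infty$ for the multifunction with graph $\operatorname{Gr}(\Gamma)_\infty$. For finite dimensional $Z$, Theorem 4.1 of Ref. [7] gives a global Lipschitz error bound at $z\in\operatorname{dom}(\Gamma)$ whenever

$$(\operatorname{dom}(\Gamma_\infty))^-=(\operatorname{dom}(\Gamma)-z)^\perp, \tag{15}$$

where the minus sign denotes the polar cone. The following is its counterpart in Banach spaces.

**Theorem 5.1** *Suppose that $\operatorname{dom}(\Gamma_\infty)$ spans $Z$. Let $p=1$, or let $p=q/(q-1)$ if $Z^*$ has cotype $q<\infty$. Then for every $z$ in a dense subset of $\operatorname{dom}(\Gamma)$ and every bounded $V\subset\mathbb R^d$ there is $\tau>0$ such that*

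$$\operatorname{dist}(x,\Gamma(z))\le\tau\operatorname{dist}\big(z,\Gamma^{-1}(x)\big)^{\alpha(p,d)}\qquad\text{for all }x\in V. \tag{16}$$

*If $d\ge2$ and $(Z,p)$ is one of the pairs in Corollary 4.1, there is such a $\Gamma$ that satisfies (15) throughout its domain, but has no point $z$ of its domain at which the conclusion holds with a larger exponent.*

*Proof* Give $Y:=Z\times\mathbb R^d$ the sum norm, and put $K:=\operatorname{Gr}(\Gamma)$ and $Ax:=(0,x)$. Then (4) holds, and $Y^*$ has cotype $q$ whenever $Z^*$ does. For $b=-(z,a)$ we have $S_b=\Gamma(z)-a$ and

$$\operatorname{res}_b(x-a)=\operatorname{dist}((z,x),\operatorname{Gr}(\Gamma))\le\operatorname{dist}(z,\Gamma^{-1}(x)).$$

Since $D=-(\operatorname{dom}(\Gamma)\times\mathbb R^d)$, Corollary 3.1 gives (16) on a dense subset of $\operatorname{dom}(\Gamma)$.

For the last assertion, take the inclusion in $Z$ given by Corollary 4.1(ii), and set $\Gamma(z):=S_z$. Then $\operatorname{dom}(\Gamma_\infty)=A(\mathbb R^d)-K_\infty$. This set spans $Z$ by (4). It is dense by (3), so both sides of (15) equal $\{0\}$. Finally, $\Gamma^{-1}(x)=Ax-K$, and hence $\operatorname{dist}(z,\Gamma^{-1}(x))=\operatorname{res}_z(x)$. Corollary 4.1(ii) now excludes every larger exponent. □
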